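# The bilevel demand adjustment problem: optimal value functions, equilibrium flows and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the optimal value functions of convex quadratic followers and the objective functions of the bilevel demand adjustment problem (DAP) with affine link costs. A function on a polytope is the optimal value function of a jointly convex parametric quadratic program if and only if it is convex and equals a piecewise affine function plus a sum of squares of piecewise affine functions. This covers every convex piecewise quadratic function that is strictly convex or continuously differentiable, but not every convex piecewise quadratic function.

We then consider uncapacitated road networks with strictly increasing affine costs and $n\ge2$ origin-destination pairs with distinct terminals. Demands range over a full-dimensional polytope in the open positive orthant. Up to an additive constant, the equilibrium travel time maps of these networks are exactly the continuous piecewise affine maps with symmetric positive definite Jacobians. At the same time, the flows on finitely many links can be any nonnegative piecewise affine functions, up to a common positive factor. Hence the reduced objectives of least squares DAPs with positive weights are, up to an additive constant, exactly the continuous piecewise quadratic functions with strictly convex pieces. All representations are exact. No bound on their size is claimed.

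**Keywords:** Bilevel programming, Optimal value function, Inverse parametric programming, Wardrop equilibrium, Demand adjustment problem.

**AMS subject classifications:** 90C31, 90C20, 91A65, 90B20, 52B70.

## 1 Introduction

In a bilevel program, the follower is described by a solution map $\Psi$ and an optimal value function $\varphi$. Dempe and Zemkoho [6] compared the one level reformulations built on these two objects. They applied their analysis to the demand adjustment problem (DAP) of Fisk [8], in which an origin-destination (O-D) matrix is fitted to traffic counts while the road users are in Wardrop equilibrium. They used the relation between route and link flows to estimate the subdifferential of $\varphi$, and derived optimality conditions under partial calmness (see [15] for a correction concerning the validity of that assumption). This raises the question of how much structure a road network really imposes on $\varphi$, on $\Psi$ and on the leader's problem.

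Several necessary conditions are classical. The function $\varphi$ is convex in the demand, and without capacities its gradient is the vector of O-D travel times [3, 4, 10]. For affine costs, flows and travel times are piecewise affine, possibly with exponentially many pieces [13]. Regularity in the demand is studied further in [4, 22]. Particular anomalies are also known, such as a travel time that falls when another demand rises [7]. We are not aware of an exact converse to these necessary conditions.

We prove one for uncapacitated networks with strictly increasing affine costs. Fix $n\ge2$ O-D pairs with distinct terminals and a full-dimensional polytope of positive demands. Up to an additive constant, every continuous piecewise affine map with symmetric positive definite Jacobians is the travel time map of such a network. Independently of this map, the counted flows can be any nonnegative piecewise affine functions, up to scale (Theorem 5.1). Users may take any path, and there is no background traffic. As a result, we can list all objective functions of least squares DAPs on these networks (Theorem 5.3). Moreover, every linear bilevel program with a nonempty bounded feasible set has, after a translation, the same local and global solutions as a DAP with one counted link (Corollary 5.4).

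The main difficulty already arises for general quadratic followers. Their value functions are convex and piecewise quadratic [19, Chapter 11], and we need to know when the converse holds. Inverse parametric programming shows that a given continuous, or piecewise affine, map can be recovered from the solution of a convex, or linear, program [2, 11, 17]. There the value function is a by-product and is not prescribed. For resistor-diode circuits with amplifiers, an approximation theorem is given in [21]. We characterize the value functions of jointly convex quadratic programs on polytopes (Theorem 3.3), and show that a convex function of two variables with seven quadratic pieces need not be one.

The proofs rest on a geometric observation. Such a representation amounts to folding the parameter set, isometrically for the Hessians of $\varphi$, so that half the squared distance between any two image points is at most the corresponding linearization error of $\varphi$. We obtain these foldings from a theorem of Zalgaller [23] and Krat [14]. We also borrow the description of limit directions by flags of simplices from [18], and the use of a multiplier function in a penalty from Fletcher [9]. Encoding linear equations by two commodities goes back to Itai [12], who used capacities. Large constant costs are used to force routes in [1].

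Section 2 collects the tools. Section 3 characterizes optimal value functions. In Section 4 we prescribe $\varphi$ and part of $\Psi$ together, for a strongly convex follower with only nonnegativity constraints. Section 5 turns this follower into a road network and treats the DAP.

## 2 Background material

The norm is Euclidean and $e$ is the vector of ones. Throughout, $X\subset\mathbb R^n$ is a polytope with nonempty interior.

A map is *piecewise affine* (resp. *piecewise quadratic*) if its domain is a finite union of polytopes on each of which it is a polynomial of degree at most one (resp. two). Such maps are continuous. On $X$ we always take the pieces $n$-dimensional. A function of two arguments is *biaffine* if it is affine in each. Its minimum over a product of polytopes is attained at a pair of vertices.

A *folding* of a polytope is a piecewise affine map $\phi$ into a Euclidean space that is an isometry on each piece. Following a segment shows that $\phi$ is nonexpansive. Also, $\|\phi(u)\|^2-\|u\|^2$ is affine on each piece.

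A *Euclidean complex* is a finite simplicial complex in which every simplex carries the metric of a nondegenerate Euclidean simplex, with the metrics agreeing on common faces. The next result is due to Zalgaller [23] in low dimensions and to Krat [14] in general; see also [16].

**Theorem 2.1.** *Every Euclidean complex has a continuous map into a Euclidean space that is an affine isometry on each simplex of some finite subdivision.*

**Corollary 2.2.** *Let $\psi$ be a function on a finite simplicial complex in $\mathbb R^n$ that is a strictly convex quadratic on each simplex. Then*

$$\psi=\ell+\tfrac12\|z\|^2\quad\text{with piecewise affine }\ell\text{ (scalar) and }z\text{ (vector-valued)}.\tag{1}$$

*Proof.* The Hessians of the restrictions of $\psi$ define a Euclidean complex. If $z$ is given by Theorem 2.1, then $\psi-\frac12\|z\|^2$ has zero Hessian on each simplex of the subdivision. □

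**Lemma 2.3.** *Given finitely many piecewise affine maps on $X$, there are a triangulation of $X$ and a folding $\eta$ of $X$ with the following properties. On each simplex, the given maps are affine and $\eta$ is an isometry. The images of all vertices under $\eta$ are affinely independent.*

*Proof.* Start with one $n$-simplex containing $X$ and let $\eta$ be the identity. Suppose that the current triangulation has vertices $p_1,\dots,p_N$, with affinely independent images in $\mathbb R^{N-1}$. Subdivide an edge $p_1p_2$, and all simplices containing it, at an interior point $p_0$ of the edge.

The hyperplane through $\eta(p_0),\eta(p_3),\dots,\eta(p_N)$ contains neither $\eta(p_1)$ nor $\eta(p_2)$. Rotate $\eta(p_2)$ about it by a right angle into a new dimension. The $N+1$ images become affinely independent. Only the distance between $\eta(p_1)$ and $\eta(p_2)$ changes, and $p_1p_2$ is no longer an edge. Thus the new interpolant $\eta$ is again an isometry on each simplex.

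Now take in turn the facet hyperplanes of $X$ and of all given pieces. For each one, successively subdivide the edges that cross it, at the crossing points. This creates no new edge crossing that hyperplane. In the end every simplex lies on one side of every hyperplane. Keep the simplices contained in $X$. □

By a *quadratic follower* we mean a problem in $y$ of the form

$$\text{minimize } f(x,y)\ \text{ subject to }\ Ax+Cy\le b,\tag{2}$$

where $f$ is a convex quadratic function of $(x,y)$. We can write $f(x,y)=\frac12\|M(x,y)\|^2+\lambda(x,y)$ with $M$ linear and $\lambda$ affine. The following fact is standard.

**Lemma 2.4.** *Suppose that the optimal value $\varphi$ of (2) is finite on $X$. Then $z(x)=M(x,y)$ and $\ell(x)=\lambda(x,y)$ do not depend on the choice of an optimal $y$, and they are piecewise affine on $X$. In particular, $\varphi$ is convex and has the form (1).*

*Proof.* Optimal solutions exist by the Frank–Wolfe theorem. Strict convexity of the squared norm makes $z(x)$, and then $\ell(x)$, unique. The graph of $(z,\ell)$ is an affine image of the KKT set, so it is a finite union of polyhedra. Since the map is single-valued, each of them is the graph of an affine map. Convexity of $\varphi$ follows from joint convexity. □

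## 3 Optimal value functions of quadratic followers

### 3.1 Foldings with prescribed distance bounds

**Lemma 3.1.** *Consider finitely many triples $(U,U',\gamma)$, where $U,U'$ are polytopes in a cube $Q\subset\mathbb R^m$ and $\gamma$ is biaffine. Assume for each triple that*

$$E(u,u'):=\|u-u'\|^2+\gamma(u,u')$$

*is nonnegative on $U\times U'$, and positive there whenever $u\ne u'$. Then there is one folding $\phi$ of $Q$ such that, for every triple,*

$$\|\phi(u)-\phi(u')\|^2\le E(u,u')\qquad(u\in U,\ u'\in U').$$

*Proof.* Fix a triple. Call a product $P\times P'\subseteq U\times U'$ of simplices *good* if one of the following holds.

(a) $\gamma\ge0$ on $P\times P'$.

(b) $P\cap P'$ is a common face, possibly empty, and there are isometries $\iota,\iota'$ of $P,P'$ onto faces of a Euclidean simplex $S$ such that $\iota u=\iota'u'$ exactly when $u=u'$, and $\|\iota u-\iota'u'\|^2\le E(u,u')$ on $P\times P'$.

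We first show that finitely many good products cover $U\times U'$. If not, some ultrafilter on $U\times U'$ contains the complement of every good product. In Steps 1 and 2, limits and "almost all" refer to this ultrafilter. We obtain a contradiction by finding a good product that belongs to it.

*Step 1: flags.* Put $v_0=\lim u$. Given orthonormal vectors $a_1,\dots,a_i$, let $r_i(u)$ be the component of $u-v_0$ orthogonal to them. If $r_i(u)=0$ for almost all $u$, stop and put $s=i$. Otherwise put $a_{i+1}=\lim r_i(u)/\|r_i(u)\|$. Then, for almost all $u$,

$$u=v_0+\sum_{i=1}^sc_ia_i,\qquad c_i>0,\qquad \lim c_i/c_{i-1}=0\quad(c_0:=1).\tag{3}$$

For positive numbers $\varepsilon_i$, let $P$ be the simplex with vertices $v_i=v_0+\varepsilon_1a_1+\dots+\varepsilon_ia_i$, $0\le i\le s$. It is described by $1\ge c_1/\varepsilon_1\ge\dots\ge c_s/\varepsilon_s\ge0$, so it contains almost all $u$.

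If an affine function $\lambda$ is nonnegative on $U$, then by (3) the first nonzero number among $\lambda(v_0),\nabla\lambda^\top a_1,\dots,\nabla\lambda^\top a_s$, if there is one, is positive. Apply this to finitely many inequalities describing $U$. We obtain $\delta>0$ such that $P\subseteq U$ whenever $\varepsilon_i\le\delta\varepsilon_{i-1}$ for all $i$, where $\varepsilon_0=1$.

Define $a_i'$, $v_i'$ and $P'$ in the same way from $u'$, using the same numbers $\varepsilon_i$ and a common $\delta$. Every product $P\times P'$ so obtained belongs to the ultrafilter.

*Step 2: a good product.* Start with $\varepsilon_i=\delta^i$. Let $k\ge0$ be the first index for which the following statement fails: $v_k$ and $v_k'$ both exist, they coincide, and $\gamma(v_k,v_k)=0$. For $i<k$, $u'\in U'$ and $0<t\le1$,

$$0\le E(v_i,v_i+t(u'-v_i))=t^2\|u'-v_i\|^2+t\gamma(v_i,u').$$

Letting $t\downarrow0$, and arguing likewise in the first variable, gives

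$$\gamma(v_i,\cdot)\ge0\ \text{ on }U',\qquad\gamma(\cdot,v_i)\ge0\ \text{ on }U\qquad(i<k).\tag{4}$$

If $v_k$ or $v_k'$ does not exist, (4) gives (a). Otherwise multiply all $\varepsilon_i$ with $i>k$ by a factor $t\in(0,1]$. This keeps $P\times P'$ in $U\times U'$. As $t\downarrow0$, we have $v_i\to v_k$ and $v_i'\to v_k'$ for $i>k$.

If $v_k=v_k'$, then $\gamma(v_k,v_k)=E(v_k,v_k)>0$. For small $t$, this and (4) show that $\gamma\ge0$ at all pairs of vertices, so (a) holds.

It remains to treat $v_k\ne v_k'$, where $E(v_k,v_k')>0$. Suppose first that $k\ge1$. Then $a_i=a_i'$ for $i<k$, and $a_k\ne a_k'$. For small $t$, the function $\langle\,\cdot-v_0,a_k-a_k'\rangle$ vanishes at $v_0,\dots,v_{k-1}$, is positive at the other vertices of $P$, and is negative at the other vertices of $P'$. Hence $P\cap P'=\operatorname{co}\{v_0,\dots,v_{k-1}\}$. Let $\pi$ be the orthogonal projection onto the affine hull of this face. Let $J$ be the linear reflection exchanging $a_k$ and $a_k'$; it fixes $a_1,\dots,a_{k-1}$. For small $\alpha>0$ put

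$$\iota u=(u,0),\qquad\iota'u'=\big(\pi u'+\cos\alpha\,J(u'-\pi u'),\ \sin\alpha\,(u'-\pi u')\big).$$

If $k=0$, then $P\cap P'=\emptyset$ for small $t$, and we put

$$\iota u=(u,0,0),\qquad\iota'u'=\big(v_0+\cos\alpha\,(u'-v_0'),\ \sin\alpha\,(u'-v_0'),\ \alpha\big).$$

In both cases $\iota$ and $\iota'$ are isometries that agree on $P\cap P'$. The added coordinates of the points $\iota'v_j'$, $j\ge k$, form linearly independent vectors. These points and the $\iota v_i$ are therefore the vertices of a simplex $S$.

Since $\iota'v_k'\to\iota v_k$ as $\alpha\downarrow0$, we can fix $\alpha$ and then $t$ so that

$$\|\iota v_i-\iota'v_j'\|^2\le E(v_i,v_j')\tag{5}$$

for all $i,j\ge k$. If $i<k$ or $j<k$, the left side equals $\|v_i-v_j'\|^2$, and (5) follows from (4). The function $E(u,u')-\|\iota u-\iota'u'\|^2$ is biaffine, so it is nonnegative on $P\times P'$. Thus (b) holds, and the finite cover exists.

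*Step 3: gluing.* Choose a finite cover by good products for each triple. Triangulate $Q$ so that all simplices $P,P'$ in these covers are subcomplexes.

For each product of type (b), attach a separate copy of $S$ to $Q$ along $\iota$ and $\iota'$. Transfer the triangulation of $P\cup P'$ to the two faces of $S$. Extend it over the remaining faces of $S$, in order of increasing dimension, by coning from their barycenters. Every added simplex has one of these barycenters as a vertex. Hence the result is a simplicial complex, and it is Euclidean because the attaching maps are isometries.

Let $\phi$ be the map of Theorem 2.1 for this complex. It is a folding, and therefore nonexpansive, on $Q$ and on each $S$. Nonexpansiveness on $Q$ gives the required bound on products of type (a), and on $S$ for those of type (b). □

The lemma lets us sharpen the subgradient inequality of $\varphi$.

**Proposition 3.2.** *Let $\varphi:X\to\mathbb R$ be convex and of the form (1). Then $\ell$ and $z$ in (1) can be chosen so that, for every $x\in X$,*

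$$\varphi(x')\ge\varphi(x)+g^\top(x'-x)+\tfrac12\|z(x')-z(x)\|^2\qquad(x'\in X),\tag{6}$$

*where $g$ is the gradient at $x$ of a quadratic piece of $\varphi$ containing $x$.*

*Proof.* Write $\varphi=\ell_0+\frac12\|z_0\|^2$, and triangulate $X$ so that $\ell_0$ and $z_0$ are affine on each simplex. For $n$-simplices $\sigma,\tau$, let $g_\sigma$ be the gradient of $\varphi|_\sigma$ and put

$$B(x,x')=\varphi(x')-\varphi(x)-g_\sigma(x)^\top(x'-x)\qquad(x\in\sigma,\ x'\in\tau).$$

Convexity gives $B\ge0$, first for $x\in\operatorname{int}\sigma$ and then by continuity. If $B(x,x')=0$, then $\varphi$ is affine on $[x,x']$. In that case $z_0$ is constant on each piece of this segment, so $z_0(x)=z_0(x')$.

The Hessians of $B$ in $x$ and in $x'$ are those of $\varphi|_\sigma$ and $\varphi|_\tau$, respectively. Hence

$$\gamma(x,x')=2B(x,x')-\|z_0(x)-z_0(x')\|^2$$

is biaffine. For all faces $\sigma'\subseteq\sigma$ and $\tau'\subseteq\tau$ on which $z_0$ is injective, regard $\gamma$ as a function on $z_0(\sigma')\times z_0(\tau')$. As $\sigma,\tau$ vary, we obtain finitely many triples satisfying the assumptions of Lemma 3.1. Let $\phi$ be the resulting folding of a cube containing $z_0(X)$, and put $z=\phi\circ z_0$. Then $\ell=\varphi-\frac12\|z\|^2$ is piecewise affine.

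Given $(x,x')\in\sigma\times\tau$, minimize $\gamma$ over the product of the fibers of $z_0|_\sigma$ through $x$ and of $z_0|_\tau$ through $x'$. The minimum is attained at a pair of vertices $(\bar x,\bar x')$ of these fibers. The map $z_0$ is injective on the smallest face of $\sigma$ containing $\bar x$, since otherwise $\bar x$ would not be extreme in its fiber. The same holds for $\bar x'$. Therefore

$$\|z(x)-z(x')\|^2=\|z(\bar x)-z(\bar x')\|^2\le2B(\bar x,\bar x')\le2B(x,x').\qquad\square$$

### 3.2 The characterization

**Theorem 3.3.** *A function $\varphi:X\to\mathbb R$ is the optimal value function on $X$ of a quadratic follower if and only if it is convex and has the form (1). This is the case for every convex piecewise quadratic function that is strictly convex or continuously differentiable.*

*Proof.* Necessity is Lemma 2.4. For sufficiency, take $\ell,z$ from Proposition 3.2. The convex hull $\Omega$ of $\{(x',z(x'),\ell(x')):x'\in X\}$ is a polytope. Consider the follower

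$$\text{minimize } \tfrac12\|\zeta\|^2+t\ \text{ subject to }\ (x,\zeta,t)\in\Omega .$$

The point $(z(x),\ell(x))$ is feasible with value $\varphi(x)$. Inequality (6) can be written as

$$\ell(x')+\langle z(x),z(x')\rangle-\tfrac12\|z(x)\|^2\ge\varphi(x)+g^\top(x'-x).$$

This is affine in $(x',z(x'),\ell(x'))$, so it extends to $\Omega$. For $(x,\zeta,t)\in\Omega$ we get

$$t+\tfrac12\|\zeta\|^2\ge t+\langle z(x),\zeta\rangle-\tfrac12\|z(x)\|^2\ge\varphi(x),$$

which proves the equivalence.

A strictly convex piecewise quadratic function has the form (1) by Corollary 2.2. Now let $\varphi$ be convex, piecewise quadratic and continuously differentiable. Then $\theta=\nabla\varphi$ is piecewise affine. Choose triangulations of $X$ and $\theta(X)$ for which $\theta$ is simplicial [20, Chapter 2]. The conjugate $\varphi^*(g)=\max_{x\in X}(g^\top x-\varphi(x))$ satisfies

$$\varphi^*(\theta(x))=\theta(x)^\top x-\varphi(x).$$

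On each $n$-simplex the right side has the same Hessian $H\succeq0$ as $\varphi$. Thus $\varphi-\varphi^*\circ\theta$ is piecewise affine.

Each simplex of $\theta(X)$ is the bijective affine image of a face of such an $n$-simplex. On the directions of this face $H$ is injective, and hence positive definite. So $\varphi^*$ is a strictly convex quadratic on each simplex of $\theta(X)$. By Corollary 2.2 it has the form (1), and so does $\varphi$. □

Condition (1) is not automatic.

**Example 1.** Let $X$ be an equilateral triangle $A_1A_2A_3$ centered at the origin, and put $B_i=-A_i/4$. With $\{i,j,k\}=\{1,2,3\}$, divide $X$ into the seven triangles $B_1B_2B_3$, $A_iB_jB_k$ and $A_jA_kB_i$. Let $\beta_p$ be the barycentric coordinate function of the vertex $p$. The graph of $\ell_0=\beta_{A_1}+\beta_{A_2}+\beta_{A_3}$ is the lower boundary of a triangular antiprism. Thus $\ell_0$ is convex, with a strict crease along every interior edge.

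Put $(l_1,l_2,l_3)=(1,\sqrt2,1+\sqrt2)$. Give the edges $A_jA_k$ weight $0$, and give $B_jB_k$, $A_jB_i$ and $A_kB_i$ weight $l_i$. Writing $l_{pp'}$ for the weight of $pp'$, define

$$\varphi=K\ell_0-\tfrac12\sum_{\text{edges }pp'}l_{pp'}^2\,\beta_p\beta_{p'}.$$

In each triangle one weight is the sum of the other two. So there is an affine function $\omega$ on the triangle with $|\omega(p)-\omega(p')|=l_{pp'}$, and $\varphi-\frac12\omega^2$ is affine there. For large $K$ the creases of $\varphi$ are convex too. Then $\varphi$ is convex and piecewise quadratic.

Suppose that $\varphi=\ell+\frac12\|z\|^2$ as in (1). Comparing Hessians shows that on each triangle $z$ is a function of $\omega$ alone, with unit speed. Let $[pp']$ be the curve traced by $z$ along the edge $pp'$, parametrized by arc length. The triangle $A_jA_kB_i$ shows that $[A_jB_i]=[A_kB_i]$, which we call $[AB_i]$. The other four triangles give the concatenations

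$$c_1:=[AB_3]=[AB_1][B_1B_3]=[AB_2][B_2B_3],$$

$$c_2:=[B_1B_2]=[B_1A][AB_2]=[B_1B_3][B_3B_2].$$

For $s=\pm1$, the continuous function $g=c_1+sc_2$ therefore satisfies

$$\begin{aligned}g(t+1)&=sg(t)&&(0\le t\le\sqrt2),\\ g(1-t)&=sg(t)&&(0\le t\le1),\\ g(1+2\sqrt2-t)&=sg(t)&&(\sqrt2\le t\le1+\sqrt2).\end{aligned}$$

Extend $g$ to $\mathbb R$ by the first identity. The other two hold on intervals of length one, and hence everywhere. Thus $g$ has the periods $2$ and $2\sqrt2$, so it is constant. This holds for both signs, so $c_1$ is constant, contradicting its unit speed. By Theorem 3.3, no quadratic follower has the value function $\varphi$.

## 4 Prescribing the value function and the solutions together

We now restrict the follower to the form

$$\text{minimize } f(x,y)\ \text{ subject to }\ y\ge0,\tag{7}$$

where $f$ is quadratic with a positive definite Hessian in $(x,y)$. Its solution $y(x)$ is unique, and its constraint gradients are linearly independent.

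**Theorem 4.1.** *Let $\varphi:X\to\mathbb R$ be continuously differentiable and piecewise quadratic, with a positive definite Hessian on each piece. Let $h:X\to\mathbb R^k_+$ be piecewise affine. Then there is a problem (7) such that, for all $x\in X$, the optimal value is $\varphi(x)$ and the last $k$ components of $y(x)$ equal $h(x)$.*

*Proof.* Choose $\varepsilon>0$ so that $\psi=\varphi-\frac\varepsilon2\|\cdot\|^2$ still has positive definite Hessians. Then $\psi$ is convex. By Corollary 2.2 and Proposition 3.2, we have $\psi=\ell_1+\frac12\|z_1\|^2$, with (6) valid for $\psi$ and $z_1$.

Apply Lemma 2.3 to $\ell_1,z_1,\nabla\varphi$ and $h$, and put $z=(z_1,\sqrt\varepsilon\,\eta)$. Since $\eta$ is nonexpansive, (6) holds for $\varphi$ and $z$, with $g=\nabla\varphi(x)$. The functions

$$\ell(x)=\varphi(x)-\tfrac12\|z(x)\|^2,\qquad\mu(x)=\varphi(x)-\nabla\varphi(x)^\top x+\tfrac12\|z(x)\|^2$$

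are continuous and have zero Hessian on each simplex.

Let $p_1,\dots,p_N$ be the vertices, and let $\beta(x)\in\mathbb R^N_+$ be the barycentric coordinates of $x$. Let $P$, $Z$, $\Theta$ be the matrices with columns $p_i$, $z(p_i)$, $\nabla\varphi(p_i)$, and put $c_i=\ell(p_i)$ and $m_i=\mu(p_i)$. For $y=\beta(x)$ we have

$$e^\top y=1,\quad Py=x,\quad Zy=z(x),\quad\Theta y=\nabla\varphi(x),\quad c^\top y=\ell(x),\quad m^\top y=\mu(x).$$

Define

$$\begin{aligned}f(x,y)={}&\tfrac12\|Zy\|^2+c^\top y+(\Theta y)^\top(x-Py)+(m^\top y)(1-e^\top y)\\&+\tfrac R2\big(\|x-Py\|^2+(1-e^\top y)^2\big).\end{aligned}$$

The quadratic form multiplied by $R$ is positive semidefinite, with kernel $\{x=Py,\ e^\top y=0\}$. On this kernel the quadratic part of $f$ is $\frac12\|Zy\|^2$. This is positive definite there because the points $z(p_i)$ are affinely independent. By Finsler's lemma, $f$ has a positive definite Hessian for large $R$.

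We have $f(x,\beta(x))=\varphi(x)$, and

$$\begin{aligned}\frac{\partial f}{\partial y_i}(x,\beta(x))&=\langle z(x),z(p_i)\rangle+\ell(p_i)-\nabla\varphi(x)^\top p_i-\mu(x)\\&=\varphi(p_i)-\varphi(x)-\nabla\varphi(x)^\top(p_i-x)-\tfrac12\|z(p_i)-z(x)\|^2.\end{aligned}$$

By (6) this is nonnegative. If $\beta_i(x)>0$, then $x$ and $p_i$ lie in one simplex, and the expression vanishes. Thus $\beta(x)$ satisfies the KKT conditions of (7) and is its solution.

Finally, append variables $y'\in\mathbb R^k_+$ and add $\frac12\|y'-\sum_iy_ih(p_i)\|^2$ to $f$. The Hessian stays positive definite, the optimal value is unchanged, and the solution is $(\beta(x),h(x))$. □

## 5 Application to the DAP

### 5.1 Travel times and link flows

An *affine network* is a finite directed graph, possibly with parallel links, together with $n$ O-D pairs and link costs

$$t_a(v_a)=r_av_a+b_a,\qquad r_a>0,\quad b_a\ge0\qquad(a\in\mathcal A).$$

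The $2n$ terminals are distinct. The routes of an O-D pair are all directed paths joining it, and there is at least one. With the O-D-route incidence matrix $\Lambda$ and the link-route incidence matrix $\Delta$, the traffic assignment problem is

$$\text{minimize }\sum_{a\in\mathcal A}\int_0^{v_a}t_a(s)\,ds\ \text{ subject to }\ v=\Delta q,\ \Lambda q=d,\ q\ge0.\tag{8}$$

This is the model of [6] with affine costs and with route capacities too large to be active. Its solutions are the Wardrop equilibria, in which only cheapest routes are used [3]. We write $\Psi(d)$ for the unique equilibrium link flow, and $\vartheta_w(d)$ for the cost of a cheapest route of pair $w$ under this flow.

From now on, $n\ge2$ and $D\subset(0,\infty)^n$ is a polytope with nonempty interior. A map $\theta:D\to\mathbb R^n$ is *admissible* if it is piecewise affine with a symmetric positive definite Jacobian on each piece.

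**Theorem 5.1.**

*(i) In every affine network, $\Psi$ is piecewise affine on $D$ and $\vartheta$ is admissible.*

*(ii) Let $\theta$ be admissible and let $h:D\to\mathbb R^k_+$ be piecewise affine. Then there are an affine network with exactly $n$ O-D pairs, distinct links $a_1,\dots,a_k$ and constants $\kappa,\varepsilon>0$ such that*

$$\vartheta(d)=\theta(d)+\kappa e,\qquad\Psi_{a_j}(d)=\varepsilon h_j(d)\qquad(d\in D,\ j=1,\dots,k).$$

*Proof of (i).* By Lemma 2.4, $\Psi$ is piecewise affine, and hence so is $\vartheta$. Let $\varphi$ be the optimal value of (8). For $v=\Psi(d)$ and $v'=\Psi(d')$, convexity and the equilibrium conditions give

$$\varphi(d')-\varphi(d)\ge t(v)^\top(v'-v)\ge\vartheta(d)^\top(d'-d).$$

So $\vartheta$ is a continuous selection of $\partial\varphi$, and $\vartheta=\nabla\varphi$ on $\operatorname{int}D$. The demand $d_w$ is the net outflow at the origin of $w$, so different demands have different link flows. Hence $\varphi$ is strictly convex, and its Hessians are positive definite.

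*Proof of (ii).* By the Poincaré lemma, $\theta=\nabla\varphi$ for a function $\varphi$ as in Theorem 4.1. Take the follower (7) given by that theorem for $\varphi$ and $h$. Let $y\in\mathbb R^N$ denote all its variables. Up to an affine function of $d$, its objective is

$$f(d,y)=\tfrac12(d,y)^\top G\,(d,y)+c^\top y,\qquad G\succ0.$$

In the space of symmetric matrices, $G$ is interior to a simplex whose vertices are rational positive definite matrices. Factoring these as $LDL^\top$ gives finitely many nonzero integer vectors $g_j$ with

$$G\in\operatorname{int}\operatorname{cone}\{g_jg_j^\top\}.\tag{9}$$

*Step 1: routes and couplings.* We first design a system of abstract routes. Those of pair $1$ are called *descending*, and all others *ascending*. A *coupling* is one of the following sets of routes:

- a *crossing*, consisting of one descending and one ascending route;
- a *bundle*, consisting of two or three descending routes.

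No route will belong to more than one bundle.

Start with one *bulk* route for each pair, and $N$ *port* routes of pair $1$. Denote their flows, in this order, by $\xi\in\mathbb R^{n+N}$. We add routes one at a time, each with one coupling that joins it to older routes. Allow signed flows for the moment, and require the flows in every coupling to sum to zero. These equations express each route flow as an integer linear form in $\xi$, which we call the *form* of the route.

Given a route with form $\lambda$, a crossing adds a route of the opposite direction with form $-\lambda$. A new ascending route may be assigned to any pair $w\ge2$. Two crossings therefore give a fresh copy of any descending route. Bundling one or two fresh copies, with forms $\lambda$ and $\lambda'$, together with a new route gives that route the form $-\lambda$ or $-\lambda-\lambda'$. Hence finitely many additions make every $g_j^\top\xi$ the form of some route.

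For each $w$, also add a route crossing the bulk route of $w$, with form $-\xi_w$. All routes added so far are called *auxiliary*. Finally, for a large integer $L$, cross the last mentioned route with $L-1$ further bulk routes of pair $w$. Each of these has the form $\xi_w$.

Let $q=W\xi$ be the general solution of the coupling equations. In Steps 1 to 5, $\Lambda$ and $\Delta$ refer to the designed routes only. Put

$$\Pi q=(\Lambda q,\ Lq_{\rm port}).$$

The auxiliary routes and their forms do not depend on $L$. Therefore $\Pi W=LT_L$ with $T_L=I+O(1/L)$. For large $L$, the matrix $S=W(\Pi W)^{-1}$ is a right inverse of $\Pi$, and (9) gives

$$(\Pi W)^\top G\,(\Pi W)\in\operatorname{int}\operatorname{cone}\{g_jg_j^\top\}.\tag{10}$$

*Step 2: positive flows.* Uniformly for $d\in D$, the vector $S(d,y(d))$ equals $d_w/L+O(L^{-2})$ on the bulk routes of $w$. On the auxiliary routes, its absolute value is less than $C/L$ for a constant $C$.

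Let $q^0$ equal $C/L$ on the auxiliary routes and $0$ on the port routes. On the bulk routes of each pair, give it the common value that makes $\Lambda q^0=0$. This value is $O(L^{-2})$. Then $\Pi q^0=0$. Since all demands in $D$ are bounded away from zero, we can fix $L$ so that (10) holds and

$$q^0+S(d,y(d))>0\ \text{ on all bulk and auxiliary routes, for all }d\in D.\tag{11}$$

*Step 3: the graph.* Take $2n$ terminal nodes. For each bundle, create a link from the origin of pair $1$ to a new node. Number the crossings $1,\dots,J$, and create for each a link between two new nodes. These are the *coupling links*.

A designed route starts at its origin and uses its bundle link, if it has one. It then visits its crossing links, in increasing order if it is ascending and in decreasing order otherwise, and ends at its destination. All connections needed for this are new *private* links, used by that route alone. Every route has a private link, so $\Delta$ is injective.

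Define node potentials $\pi^+$ and $\pi^-$. Both equal $0$ at the origins, $1$ at the heads of bundle links, and $2J+2$ at the destinations. At the tail of crossing $s$, put $\pi^+=2s$ and $\pi^-=2(J+1-s)$. At its head, both are larger by one.

Let the length $l_a$ of a link be the increment of $\pi^+$ if it lies on an ascending route, and of $\pi^-$ if it lies on a descending route. The two rules agree on crossing links. Every link has $l_a\ge1$, and every designed route has length $2J+2$.

We claim that every other path joining an O-D pair $w$ has length at least $2J+3$. Such a path must use a private link whose direction is opposite to that of $w$. Origins have no incoming links, destinations have no outgoing links, and the head of a bundle link can be reached only from the origin of pair $1$. So each opposite private link on the path joins two crossing links. Along it, the potential for the direction of $w$ decreases, although its length is at least one. On all other links of the path, the length equals the increment of this potential. Summation proves the claim.

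*Step 4: the slopes.* For $r\in\mathbb R^{\mathcal A}$ put $\mathcal E_r(q)=\sum_ar_a(\Delta q)_a^2$. If $r>0$, then for $p\in\mathbb R^{n+N}$,

$$\min\{\mathcal E_r(q):\Pi q=p\}=p^\top G(r)p,$$

with a unique minimizer $S(r)p$. The symmetric matrix $G(r)$ and the matrix $S(r)$ depend continuously on $r$. We show that $G(r)=G$ can be achieved exactly.

Let $\chi$ be the indicator vector of the coupling links. The form $\mathcal E_\chi$ vanishes precisely on the range of $S$, so it is positive definite on $\ker\Pi$. Writing $q=Sp+u$ with $u\in\ker\Pi$, we have

$$\mathcal E_{\rho+R\chi}(q)=\mathcal E_\rho(Sp+u)+R\,\mathcal E_\chi(u).$$

The minimizing $u$ is $O(\|p\|/R)$. Hence, as $R\to\infty$,

$$S(\rho+R\chi)\to S,\qquad G(\rho+R\chi)\to\Gamma(\rho):=S^\top\Delta^\top\operatorname{diag}(\rho)\Delta S,\tag{12}$$

uniformly for $\rho$ in compact subsets of the open positive orthant.

The map $\Gamma$ is linear. Because of the private links, every $g_j^\top$ is a row of $\Delta W$. By (10), $G$ is therefore interior to $\Gamma(\mathbb R^{\mathcal A}_+)$. In particular, $\Gamma$ has a linear right inverse $\Gamma^+$. Also $G=\Gamma(\bar\rho)$ for some $\bar\rho>0$, since $G-t\Gamma(e)\in\Gamma(\mathbb R^{\mathcal A}_+)$ for small $t>0$.

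Choose a closed ball of symmetric matrices $Y$ around $0$ on which $\bar\rho+\Gamma^+Y>0$. By (12), the continuous map

$$Y\mapsto Y+G-G(\bar\rho+\Gamma^+Y+R\chi)$$

tends to zero uniformly on this ball. For large $R$ it has a fixed point $Y$, by Brouwer's theorem. Then $r=\bar\rho+\Gamma^+Y+R\chi$ is positive and satisfies $G(r)=G$. By (12) and compactness of $D$, we may take $R$ so large that (11) also holds with $S(r)$ in place of $S$. Thus

$$q(d):=q^0+S(r)(d,y(d))$$

is nonnegative, satisfies $\Lambda q(d)=d$, and has port flows $y(d)/L$.

*Step 5: the equilibrium.* Put $v^0=\Delta q^0$. Let $\hat c_a=Lc_i$ on the last link of port route $i$, and $\hat c_a=0$ on all other links. Define

$$t_a(v_a)=r_a(v_a-v^0_a)+\hat c_a+Kl_a.$$

For large $K$ all intercepts are positive. Let $q\ge0$ be a flow on the designed routes with $\Lambda q=d$, and put $y=Lq_{\rm port}\ge0$. All designed routes have the same length. So, up to a fixed affine function of $d$, the objective of (8) at $q$ equals

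$$\tfrac12\mathcal E_r(q-q^0)+c^\top y\ \ge\ f(d,y)\ \ge\ f(d,y(d)).$$

Both inequalities are equalities at $q=q(d)$. Hence $q(d)$ is an equilibrium among the designed routes.

The flows $q(d)$ are bounded and do not depend on $K$. By Step 3, for large $K$ every other path joining an O-D pair is more expensive under $q(d)$ than its designed routes, for all $d\in D$. Thus $q(d)$ is an equilibrium of the whole network.

It follows that the optimal value of (8) differs from $\varphi$ by an affine function on $D$. By the proof of (i), $\vartheta-\theta$ is a constant vector. Adding a constant to the costs of all links leaving one origin raises that pair's travel time and changes no flow. We can therefore make this vector equal to $\kappa e$ with $\kappa>0$. Finally, the last links of the last $k$ port routes carry the flows $h_j(d)/L$. □

**Remark 5.2.** None of the three qualifications in (ii) can simply be dropped. The constant $\kappa$ is needed because travel times are nonnegative. The factor $\varepsilon$ is needed because a link flow cannot exceed the total demand. Some restriction on $D$ is needed because $\vartheta(d)\ge\vartheta(0)$; on $[0,1]^2$ this excludes linear maps with a negative off-diagonal entry. The proof gives no bound on the size of the network, and it does not cover a single O-D pair.

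### 5.2 The leader's problem

Given a target demand $\hat d$ and counts $\hat v_a\ge0$ on a set $\hat{\mathcal A}$ of links, the least squares DAP is

$$\begin{array}{l}\text{minimize }\ F(d,v)=\alpha_1\|d-\hat d\|^2+\alpha_2\displaystyle\sum_{a\in\hat{\mathcal A}}(v_a-\hat v_a)^2\\ \text{subject to }\ d\in D,\ v=\Psi(d).\end{array}\tag{13}$$

Its *reduced objective* is $d\mapsto F(d,\Psi(d))$.

**Theorem 5.3.** *Fix $D$ as above and $\hat d\in\mathbb R^n$. For a function $\Phi:D\to\mathbb R$ the following are equivalent.*

*(i) Up to an additive constant, $\Phi$ is the reduced objective of a problem (13) on an affine network with $n$ O-D pairs, for some counts and some weights $\alpha_1,\alpha_2>0$.*

*(ii) $\Phi$ is piecewise quadratic with a positive definite Hessian on each piece.*

*If (ii) holds, the network can be chosen to have any prescribed admissible travel time map, up to an additive constant.*

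*Proof.* Theorem 5.1(i) and $\alpha_1>0$ show that (i) implies (ii).

Assume (ii). Choose $\alpha_1,\delta>0$ so small that $\Phi(d)-\alpha_1\|d-\hat d\|^2-\delta\|d\|^2$ still has positive definite Hessians. By Corollary 2.2, this function equals $\|z\|^2+\ell_0$ with $z,\ell_0$ piecewise affine. Apply Lemma 2.3 to $\ell_0$. Then

$$\Phi(d)=\alpha_1\|d-\hat d\|^2+\|z(d)\|^2+\delta\|\eta(d)\|^2+\ell(d),$$

where $\ell$ is affine on each simplex. Since the images of the vertices under $\eta$ are affinely independent, $\ell=2\delta\langle u,\eta\rangle+\text{const}$ for some vector $u$. With $h=(z,\sqrt\delta\,(\eta+u))$ we obtain

$$\Phi(d)=\alpha_1\|d-\hat d\|^2+\|h(d)\|^2+\text{const}.$$

Choose $s>0$ with $h+se\ge0$. Apply Theorem 5.1(ii) to $h+se$ and the prescribed admissible map. The counts $\hat v_{a_j}=\varepsilon s$ and the weight $\alpha_2=\varepsilon^{-2}$ give (i). □

For example, $\Phi$ may be $\|d\|^2$ plus an arbitrary piecewise affine function, while the follower's value function is a single quadratic polynomial on $D$. Smoothness of the value function therefore places no restriction on the kinks of the leader's objective.

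We finally compare the DAP with linear bilevel programming. By the follower's KKT conditions, the feasible set of an optimistic linear bilevel program is a finite union of polyhedra. If this set is nonempty and bounded, a translation brings it into the setting of the next result.

**Corollary 5.4.** *Let $C\subseteq D$ be a nonempty finite union of polytopes and let $F_0$ be affine. There is a problem (13) on an affine network, with $\alpha_1=0$ and one counted link, whose locally (resp. globally) optimal demands are exactly the local (resp. global) minimizers of $F_0$ on $C$.*

*Proof.* Triangulate $D$ with $C$ as a subcomplex. After one barycentric subdivision, every simplex with all its vertices in $C$ lies in $C$. Define $h$ by interpolating values at the vertices. On $C$, use $F_0+s$, with $s$ large enough to make these values positive. Give the other vertices pairwise distinct values that exceed all values on $C$ and increase with the edge distance from $C$. Then every vertex outside $C$ has a neighbor with a smaller value.

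Let $d$ lie in the relative interior of a simplex $\sigma$. It is a local minimizer of $h$ exactly when $h$ is constant on $\sigma$ and is not smaller at any vertex that spans a simplex together with $\sigma$.

If $\sigma$ has a vertex outside $C$, constancy forces $\sigma$ to be that vertex, and the second condition fails. If $\sigma\subseteq C$, vertices outside $C$ impose no condition, and the remaining conditions say that $d$ is a local minimizer of $F_0$ on $C$. So $h$ on $D$ and $F_0$ on $C$ have the same local minimizers. Since $h=F_0+s$ on $C$, they also have the same global minimizers.

Apply Theorem 5.1(ii) to $h+1$ and $\theta(d)=d$. With the count $\hat v_{a_1}=\varepsilon$ and the weight $\alpha_2=\varepsilon^{-2}$, the reduced objective is $h^2$. As $h>0$, it has the same local and global minimizers as $h$. □
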